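# Exact Approximation Rates for Gaussian Mixtures in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian components are needed to approximate, in total variation, an arbitrary Gaussian location mixture on $\mathbb R^d$ with means in a ball of radius $M$. First, we introduce a seminorm that combines Maurey sampling with exact integration of spherical harmonics. Then we show that this seminorm characterizes the worst-case error, up to factors polynomial in $d$, $M$ and the logarithm of the accuracy. Finally, for $M=\sigma\sqrt d$ and $e^{Rd}$ components, we compute the exact error exponent for all $\sigma,R>0$. Monte-Carlo sampling attains it up to an explicit critical rate, and allowing arbitrary covariances does not improve it.

**Keywords:** Approximation Rate, Gaussian Mixture, Maurey Sampling, Metric Entropy, Curse of Dimensionality

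**2020 MSC:** 41A25, 41A46, 41A63, 62H30, 68T05.

## 1. Introduction

Finite Gaussian mixtures are among the basic non-linear models of machine learning, with applications in density estimation, clustering and Bayesian filtering. Their expressive power is measured by the number of components needed to reach a prescribed accuracy $\varepsilon$. This number also controls the metric entropy of mixture classes, and through it many statistical guarantees.

The classical upper bounds rest on moment matching [7, 21]. On the real line, Ma, Wu and Yang [14] determined the optimal number of components within constant factors, following earlier work of Wu and Verdú [19]. In $\mathbb R^d$, moment matching uses $O(\log^d(1/\varepsilon))$ components, with a constant depending on $d$ and $M$ [17].

A second approach is the sampling method of Maurey and Barron [16, 3]. With $m$ random components it gives an error of order $m^{-1/2}$, with a constant that may be exponential in $d$ [8]. Information theory studies this method for $M=\sigma\sqrt d$ and $m=e^{Rd}$. There, approximation becomes possible when $R$ passes the capacity $\frac12\log(1+\sigma^2)$ [10, 9]. Above capacity, Hayashi [13] obtained achievable error exponents, and Yagli and Cuff [20] found the exact exponent of *randomly drawn* components for finite alphabets.

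These results leave open the error of the *best* mixture when the dimension grows. To our knowledge, no matching lower bound on this error was known at any rate above capacity. In particular, it was not known whether optimizing the means, weights and covariances is exponentially better than sampling.

### 1.1 Main contributions

Let $\varphi_x$ be the density of $N(x,I_d)$, let $f_P=\int\varphi_x\,dP(x)$, and let $\mathcal M$ be the set of all $f_P$ with $P$ a probability measure on $\{|x|\le M\}$. We study

$$
\mathcal E(m)=\sup_{f\in\mathcal M}\inf_{Q}\|f-f_Q\|_1,\qquad
\mathcal E^{\rm ch}(m)=\sup_{f\in\mathcal M}\inf_{q_1,\dots,q_m}\Big\|f-\sum_{j=1}^m e^{q_j}\Big\|_1 .
$$

Here $Q$ is a probability measure with at most $m$ atoms in the ball, and the $q_j$ are real polynomials of degree at most two. We call $e^{q_j}$ a *real chirp*. The error of mixtures with arbitrary means and covariances lies between $\mathcal E^{\rm ch}(m)$ and $\mathcal E(m)$.

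Our upper bound resembles the method of Abdeljawad, Carioni and Cordero [1]. They factor a metaplectic kernel into two chirps and a plane wave, represent the target as a superposition of chirped atoms, and apply Maurey's estimate. The Gaussian kernel has the same factorization, with real chirps. We use it to compute the contribution of each angular frequency, integrate the low frequencies exactly, and apply a Maurey-type estimate to the rest.

Our first result, Theorem 7, shows that this scheme is optimal up to polynomial factors in every dimension $d\ge3$, even against arbitrary real chirps. The main new ingredient is Proposition 5: the dual certificate for the upper bound decorrelates under rotations, and so produces a matching lower bound.

Our second result evaluates the error for $M=\sigma\sqrt d$. For $|t|<1$ and $a>0$, put

$$
I(t)=-\tfrac12\log(1-t^2),\qquad r_t=\tfrac12\big(\sigma t+\sqrt{\sigma^2t^2+4}\big),\qquad
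D(t)=I(t)-\log r_t-\tfrac12\sigma t r_t+\tfrac12\sigma^2,
$$

$$
g(a)=(1+a)\log(1+a)-a\log a,\qquad \Phi(a)=\min_{0<u<1}\Psi(a,u),
$$

$$
\Psi(a,u)=\tfrac12\Big[\sigma^2u-a-a\log\frac{\sigma^2u}{a}-(1+a)\log(1-u)\Big].
$$

Let $t_R=\sqrt{1-e^{-2R}}$, and define $R_1<R_2<R_3$ by

$$
R_1=\tfrac12\log(1+\sigma^2),\qquad
R_2=\tfrac12\log\Big(\sigma^2+\tfrac12+\sqrt{\sigma^4+3\sigma^2+\tfrac14}\Big),\qquad
R_3=g\Big(\frac{e^{R_2}-1}{2}\Big).
$$

Theorem 8 states that for $m=e^{Rd+o(d)}$ both errors equal $e^{-dE(R)+o(d)}$, where

$$
E(R)=\begin{cases}
0,&R\le R_1,\\
D(t_R),&R_1\le R\le R_2,\\
D(t_{R_2})+\frac12(R-R_2),&R_2\le R\le R_3,\\
\Phi(g^{-1}(R)),&R\ge R_3.
\end{cases}\tag{1.1}
$$

Sampling attains this exponent for $R\le R_3$. Beyond $R_3$, the optimal exponent rises strictly above the Maurey line of slope $1/2$. For $\sigma=1$ the thresholds are approximately $0.347$, $0.635$ and $0.891$.

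The function $D$ goes back to Shannon [18], and the first three branches have the variational form of the random-coding exponent in [20]. Our contribution is the converse for optimized mixtures, the threshold $R_3$, and the fourth branch. All statements concern the worst case over $\mathcal M$ in $L^1$. We do not determine the exponent for an individual mixing measure or for other divergences.

### 1.2 Outline of the paper

Section 2 collects background on chirps, spherical harmonics and Maurey-type approximation. Section 3 introduces the seminorm and studies its dual. Section 4 proves the two main theorems, and Section 5 gives three consequences. Two auxiliary estimates are proved in the appendix.

## 2. Preliminaries

Throughout, $d\ge3$ and $M>0$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 Gaussian smoothing as a metaplectic operator

The Fresnel transform is the free metaplectic operator with kernel proportional to $e^{i\pi|y-x|^2/b}$, see [1]. The imaginary value $b=-2\pi i$ gives

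$$
\varphi_x(y)=(2\pi)^{-d/2}\,e^{-|y|^2/2}\,e^{x\cdot y}\,e^{-|x|^2/2}.\tag{2.1}
$$

Thus $P\mapsto f_P$ belongs to the complex extension of the metaplectic group [6, Chapter 5]. It acts on the parameter of a chirp by a fractional linear map. We need the following classical form of this fact.

**Lemma 1 (Hecke's identity).** *If $Y$ is a homogeneous harmonic polynomial of degree $j$ and $b\ge0$, then*

$$
\int Y(y)e^{-b|y|^2/2}\varphi_x(y)\,dy=(1+b)^{-j-d/2}\,Y(x)\,e^{-\frac{b}{1+b}|x|^2/2}.
$$

*Proof.* Completing the square shows that $e^{-b|y|^2/2}\varphi_x(y)$ is $(1+b)^{-d/2}e^{-\frac b{1+b}|x|^2/2}$ times an isotropic Gaussian density centred at $x/(1+b)$. Apply the mean value property and homogeneity. ∎

Since $|y-x|^2\ge|y|^2/2-|x|^2$, every $f\in\mathcal M$ is dominated by a single real chirp:

$$
0\le f(y)\le\psi(y):=(2\pi)^{-d/2}e^{M^2/2}e^{-|y|^2/4},\qquad \|\psi\|_1=2^{d/2}e^{M^2/2}.\tag{2.2}
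$$

### 2.2 Spherical harmonics

We refer to [5] for the facts in this subsection. Let $\omega$ be the uniform probability measure on the unit sphere, and write $dy=d\nu(r)\,d\omega(\xi)$ for $y=r\xi$. For a unit vector $\theta$, the variable $t=\theta\cdot\xi$ has density

$$
s(t)=c_d(1-t^2)^{(d-3)/2},\qquad c_d\asymp\sqrt d .
$$

The spherical harmonics of degree $j$ form a space of dimension

$$
N_j=\frac{2j+d-2}{d-2}\binom{j+d-3}{j}\le2^{j+d},
$$

which increases with $j$. The Gegenbauer polynomials $G_j$, normalized by $G_j(1)=1$, are orthogonal for the weight $s$ and satisfy

$$
|G_j|\le1\ \text{ on }[-1,1],\qquad \int G_j^2\,s\,dt=1/N_j.
$$

The function $|y|^jG_j(\theta\cdot y/|y|)$ is a homogeneous harmonic polynomial.

By the Funk–Hecke formula, the operator on $L^2(\omega)$ with kernel $B(\theta\cdot\xi)$ multiplies harmonics of degree $j$ by $\int BG_js\,dt$. Averaging over $\{\theta:\theta\cdot\xi=c\}$ multiplies them by $G_j(c)$.

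### 2.3 Maurey-type approximation

Let $x\mapsto V_x$ take values in the unit ball of a Hilbert space, and let $P_m$ be the empirical measure of $m$ independent draws from $P$. Maurey's estimate [16] reads

$$
\mathbb E\Big\|\int V_x\,d(P-P_m)\Big\|\le m^{-1/2}.\tag{2.3}
$$

The same rate can be achieved while preserving linear constraints. The proof is a vertex argument in the style of Beck and Fiala [4]. A related combination of sampling and exact integration appears in [12].

**Lemma 2.** *Let $P$ be a finitely supported probability measure, and let $x\mapsto W_x$ take values in a real vector space of dimension less than $n$. There is a probability measure $Q$ on at most $3n$ points of $\operatorname{supp}P$ such that*

$$
\int W_x\,d(P-Q)=0,\qquad \Big\|\int V_x\,d(P-Q)\Big\|\le 11\,n^{-1/2}.
$$

*Proof.* Say that a probability measure has *level $q$* if it is given by a list of at most $3q$ points, with repetitions allowed and weights at most $1/q$. By splitting atoms, $P$ has level $2^in$ for large $i$. We pass from level $2q$ to level $q\ge n$ as follows.

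Let $w$ be the current weight vector. The map $z\mapsto\sum_iz_iV_{x_i}$ has squared Hilbert–Schmidt norm at most $6q$. Hence it has norm at most $\sqrt6$ on a subspace of codimension at most $q$.

Consider the vectors $w'$ with entries in $[0,1/q]$ such that $w'-w$ lies in this subspace and $w'$ has the same total mass and the same integral of $W$. They form a polytope that contains $w$ and is cut out of a cube by at most $2q$ equations. A vertex $w'$ has at most $2q$ entries in $(0,1/q)$ and at most $q$ entries equal to $1/q$. It therefore has level $q$.

Both vectors are nonnegative, so $|w-w'|^2\le|w|^2+|w'|^2\le3/(2q)$. The integral of $V$ thus changes by at most $3/\sqrt q$. Summing over $q=n,2n,4n,\dots$ proves the claim. ∎

## 3. Function Spaces for Mixture Approximation

A *profile* is a real Borel function $F(r,t)$ on $(0,\infty)\times[-1,1]$. For a unit vector $\theta$ we set $F^\theta(y)=F(|y|,\theta\cdot y/|y|)$. We write $\|F(r,\cdot)\|_2$ for the norm in $L^2(s\,dt)$, and

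$$
\|F\|_1=\|F^\theta\|_1,\qquad \|F\|_{1,2}=\int\|F(r,\cdot)\|_2\,d\nu(r),\qquad \langle T,F\rangle=\int T^\theta F^\theta\,dy .
$$

By (2.1), $\varphi_{\rho\theta}=k_\rho^\theta$ for $\rho\in\mathbb R$, where

$$
k_\rho(r,t)=(2\pi)^{-d/2}e^{-r^2/2}e^{\rho rt}e^{-\rho^2/2}.
$$

**Definition 3.** For $\ell\ge1$, let $\mathcal W_\ell$ consist of the profiles $\sum_{j<\ell}w_j(r)G_j(t)$ with $w_j\in L^1(\nu)$. For an integrable profile $F$, define

$$
|F|_\ell=\inf\big\{\|u\|_1+N_\ell^{-1/2}\|v\|_{1,2}:\ F=u+v+w,\ w\in\mathcal W_\ell\big\},
$$

and set $K_\ell=|k_M|_\ell\le1$.

In the upper bound, $u$ will be discarded, $v$ sampled, and $w$ integrated exactly.

Let $\mathcal C_\ell$ be the set of functions on the sphere that are bounded by $1$, have $L^2(\omega)$-norm at most $N_\ell^{-1/2}$, and are orthogonal to all harmonics of degree less than $\ell$. This set is closed, convex and symmetric. We call a profile $T$ *admissible* if $|T|\le 1$ and $\theta\mapsto T^\theta(y)$ belongs to $\mathcal C_\ell$ for every $y\neq0$.

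**Lemma 4 (Duality).** *For every integrable profile $F$,*

$$
|F|_\ell=\max\{\langle T,F\rangle:T\text{ admissible}\}.
$$

*Moreover, $|k_\rho|_\ell\le K_\ell$ whenever $|\rho|\le M$.*

*Proof.* Hölder's inequality gives $\langle T,F\rangle\le|F|_\ell$ for admissible $T$.

Conversely, the Hahn–Banach theorem gives a linear functional that is dominated by $|\cdot|_\ell$ and equals $|F|_\ell$ at $F$. As $|\cdot|_\ell\le\|\cdot\|_1$, it is represented by a profile with $|T|\le1$. It vanishes on $\mathcal W_\ell$, so $T(r,\cdot)$ is orthogonal to $G_0,\dots,G_{\ell-1}$ for almost every $r$. Testing it on $\mathbf 1_A(r)T(r,t)$ with $\nu(A)<\infty$ gives $\|T(r,\cdot)\|_2\le N_\ell^{-1/2}$ for almost every $r$. Setting $T=0$ for the exceptional $r$ makes it admissible.

For the second claim, let $T$ be admissible and $\eta=\rho/M$. With $Z\sim N(0,I_d)$, put

$$
\widetilde T^\theta(y)=\mathbb E\,T^\theta\big(\eta y+\sqrt{1-\eta^2}\,Z\big).
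$$

This expression is invariant under simultaneous rotations of $\theta$ and $y$, so it defines a profile. That profile is admissible because $\mathcal C_\ell$ is closed and convex. Hence $\langle T,k_\rho\rangle=\langle\widetilde T,k_M\rangle\le K_\ell$. ∎

The next proposition shows that an extremal profile for one Gaussian barely responds to a randomly rotated one.

**Proposition 5 (Decorrelation).** *Let $T$ be admissible with $\langle T,k_M\rangle=K_\ell$. Then $\int T^\theta\varphi_{M\xi}\,dy=A(\theta\cdot\xi)$ for a function $A$ satisfying*

$$
A(1)=K_\ell,\qquad |A|\le K_\ell,\qquad \int A\,s\,dt=0,\qquad \int A^2s\,dt\le K_\ell^2/N_\ell .
$$

*Proof.* By rotation invariance the integral depends only on $\theta\cdot\xi$, and $A(1)=K_\ell$ by assumption. The mean vanishes because $\int T^\theta(y)\,d\omega(\theta)=0$.

For $c\in[-1,1]$, let $\widetilde T^\xi$ be the average of $T^\theta$ over $\{\theta:\theta\cdot\xi=c\}$. This averaging preserves the bound $1$ and has multipliers $|G_j(c)|\le1$. Thus $\pm\widetilde T$ are admissible, and Lemma 4 gives

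$$
|A(c)|=|\langle\widetilde T,k_M\rangle|\le K_\ell .
$$

Now take any $B$ with $\int B^2s\,dt\le N_\ell$, and put

$$
\widetilde T^\xi(y)=\int B(\theta\cdot\xi)\,T^\theta(y)\,d\omega(\theta).
$$

Cauchy–Schwarz gives $|\widetilde T|\le N_\ell^{1/2}N_\ell^{-1/2}=1$. Only degrees $j\ge\ell$ occur in $T$, and on these degrees the multiplier satisfies

$$
\Big|\int BG_js\,dt\Big|\le(N_\ell/N_j)^{1/2}\le1.
$$

So $\widetilde T$ is again admissible, and $\int BAs\,dt=\langle\widetilde T,k_M\rangle\le K_\ell$. Taking the supremum over $B$ proves the last bound. ∎

The factorization (2.1) yields explicit bounds for $K_\ell$.

**Lemma 6.** *For $j\ge1$, the number $\mu_j=\langle G_j,k_M\rangle$ equals*

$$
\mu_j=\frac{(M^2/2)^{j/2}}{\Gamma(j/2)}\int_0^1u^{j/2-1}(1-u)^{(j+d)/2-1}e^{-M^2u/2}\,du.\tag{3.1}
$$

*Furthermore,*

$$
0<\mu_\ell\le K_\ell\le\sum_{j\ge\ell}(N_j/N_\ell)^{1/2}\mu_j,\tag{3.2}
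$$

*and $N_j^{1/2}\mu_j\le e^{-j}$ for $j\ge C(d+M^2)$.*

*Proof.* Let $Y(y)=|y|^jG_j^\theta(y)$. Then $G_j^\theta$ is a superposition of chirped harmonics:

$$
G_j^\theta(y)=\frac{2^{-j/2}}{\Gamma(j/2)}\int_0^\infty b^{j/2-1}\,Y(y)e^{-b|y|^2/2}\,db .
$$

Integrate against $\varphi_{M\theta}$, apply Lemma 1 and substitute $u=b/(1+b)$. This gives (3.1). Fubini's theorem applies because $|Y(y)|\le|y|^j$.

The profile $G_\ell$ is admissible, so $\mu_\ell\le K_\ell$. For the upper bound, expand

$$
k_M(r,t)=\sum_jN_j\hat k_j(r)G_j(t),\qquad \hat k_j(r)=\int k_M(r,t)G_j(t)s(t)\,dt.
$$

The two chirp factors of $k_M$ are positive and independent of $t$. By Rodrigues' formula and integration by parts, $\hat k_j(r)$ is therefore a positive multiple of $\int e^{Mrt}(1-t^2)^js\,dt$. Hence $\hat k_j\ge0$, and

$$
\|N_j\hat k_jG_j\|_{1,2}=N_j^{1/2}\int\hat k_j\,d\nu=N_j^{1/2}\mu_j.
$$

In Definition 3, take $u=0$ and let $v$ be the sum of the terms with $j\ge\ell$.

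Finally, for $j\ge d$ the integrand in (3.1) is at most $1$ and $N_j\le4^j$. Thus $N_j^{1/2}\mu_j\le j(4eM^2/j)^{j/2}$, which gives the last claim. ∎

## 4. Convergence Rates for Approximation of Gaussian Mixtures

We first show that $K_\ell$ is the optimal error with about $N_\ell$ components, and then evaluate it. We write $\mathcal N(\eta)$ for the least number of closed $L^1$-balls of radius $\eta$, with arbitrary centres, that cover $\mathcal M$.

**Theorem 7 (Optimal error in every dimension).** *There is an absolute constant $C_0$ with the following property. Let $d\ge3$, $M>0$, $\ell\ge1$, and put $L=d+\ell+M^2+\log(1/K_\ell)$. Then*

$$
\mathcal E(m)\le C_0LK_\ell\qquad\text{if }m\ge C_0L^2N_\ell,\tag{4.1}
$$

$$
\mathcal E^{\rm ch}(m)\ge\frac{K_\ell}{C_0L}\qquad\text{if }1\le m\le\frac{N_\ell}{C_0L^3}.\tag{4.2}
$$

By Lemma 6, $K_\ell\le2e^{-\ell}$ for $\ell\ge C(d+M^2)$. Hence $L\le C(d+M^2+\log(1/K_\ell))$ in all cases.

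*Proof.* Write $\delta=K_\ell$ and $N=N_\ell$. The argument has five steps.

*Step 1: Decomposition of the atoms.* Let $J=\lceil6L\rceil$. Let $\rho_1,\dots,\rho_J$ be the Chebyshev nodes of $[-M,M]$ and $c_1,\dots,c_J$ their Lagrange polynomials. Discrete orthogonality of the Chebyshev polynomials gives $|c_i|\le2$ on $[-M,M]$.

The norm $\|\partial_\rho^Jk_\rho\|_1$ is the Gaussian mean of the absolute value of the $J$-th monic Hermite polynomial, so it is at most $\sqrt{J!}$. The integral form of the interpolation remainder gives, for $|\rho|\le M$,

$$
\Big\|k_\rho-\sum_ic_i(\rho)k_{\rho_i}\Big\|_1\le\frac{2(M/2)^J}{\sqrt{J!}}\le2\Big(\frac{eM^2}{4J}\Big)^{J/2}\le2e^{-J}\le\delta .
$$

By Lemma 4 we can write $k_{\rho_i}=u_i+v_i+w_i$ with $w_i\in\mathcal W_\ell$ and

$$
\|u_i\|_1+N^{-1/2}\|v_i\|_{1,2}\le2\delta .
$$

For $x=\rho\theta$ in the ball, define

$$
V_x=\sum_ic_i(\rho)v_i^\theta,\qquad W_x=\sum_ic_i(\rho)w_i^\theta,\qquad U_x=\varphi_x-V_x-W_x .
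$$

Then $\|U_x\|_1\le(4J+1)\delta$. For each $i$, the functions $w_i^\theta$ span a space of dimension at most $\sum_{j<\ell}N_j$. All the $W_x$ therefore lie in one space of dimension at most $J\ell N$.

*Step 2: The Maurey-type estimate.* Put

$$
\kappa(r)=\sum_i\|v_i(r,\cdot)\|_2,\qquad \bar\kappa=\int\kappa\,d\nu\le2J\sqrt N\,\delta .
$$

On functions that vanish where $\kappa(|y|)=0$, use the Hilbert norm $\|V\|_{\mathcal H}^2=\int V(y)^2\kappa(|y|)^{-1}dy$. Then

$$
\|V_x\|_{\mathcal H}\le2\sqrt{\bar\kappa},\qquad \|V\|_1\le\sqrt{\bar\kappa}\,\|V\|_{\mathcal H}.
$$

Finite mixtures are dense in $\mathcal M$, so let $P$ be finitely supported. Lemma 2 with $n=J\ell N+1$ gives $Q$ with at most $3n\le CL^2N$ atoms and

$$
\|f_P-f_Q\|_1\le2(4J+1)\delta+22\,\bar\kappa\,n^{-1/2}\le CL\delta .
$$

This proves (4.1).

*Step 3: Random targets and their test functions.* We may assume $N\ge128$, since otherwise (4.2) is vacuous for large $C_0$. Let $T$ and $A$ be as in Proposition 5. For independent uniform unit vectors $\Theta=(\theta_1,\dots,\theta_N)$, put

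$$
f_\Theta=\frac1N\sum_i\varphi_{M\theta_i},\qquad T_\Theta=\sum_iT^{\theta_i},\qquad a_\Theta(\xi)=\frac1\delta\sum_iA(\theta_i\cdot\xi).
$$

For fixed $y$ and $\xi$, both $T_\Theta(y)$ and $a_\Theta(\xi)$ are sums of $N$ independent centred variables, each bounded by $1$ and of variance at most $1/N$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$
\mathbb E\,e^{|T_\Theta(y)|}\le2e<6,\qquad \mathbb E\,e^{|a_\Theta(\xi)|}<6 .
$$

Let $\Lambda=7+\log(\|\psi\|_1/\delta)\le3L$, and let $S_\Theta$ be $T_\Theta$ clipped to $[-\Lambda,\Lambda]$. Call $\Theta$ *good* if

$$
\int|T_\Theta-S_\Theta|\,\psi\le\frac\delta8,\qquad \int T_\Theta f_\Theta\ge\frac{3\delta}4,\qquad \int e^{|a_\Theta|}d\omega\le30 .
$$

We have $|T_\Theta-S_\Theta|\le e^{|T_\Theta|-\Lambda}$. By Markov's inequality, the first condition fails with probability at most $48e^{-7}<1/20$, and the third with probability at most $1/5$. For the second, write

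$$
\int T_\Theta f_\Theta=\delta+\frac2N\sum_{i<j}A(\theta_i\cdot\theta_j).
$$

The summands are centred and pairwise uncorrelated, so the variance is at most $2\delta^2/N$. The second condition thus fails with probability at most $32/N\le1/4$. Altogether, $\Theta$ is good with probability at least $1/2$.

*Step 4: A lower bound for the covering number.* Fix a good $\Theta$. For $0\le\lambda\le1$ we have $e^{\lambda z}\le1+\lambda z+\lambda^2e^{|z|}$. Since $a_\Theta$ has mean zero, it follows that $\int e^{\lambda a_\Theta}d\omega\le e^{30\lambda^2}$.

Let $\Theta'$ be a fresh sample. Chernoff's bound with $\lambda=1/240$ shows that, outside an event of probability at most $e^{-N/1920}$,

$$
\int T_\Theta f_{\Theta'}=\frac\delta N\sum_ja_\Theta(\theta_j')\le\frac\delta4 .
$$

When this holds, $|f_\Theta-f_{\Theta'}|\le\psi$ gives

$$
\Lambda\|f_\Theta-f_{\Theta'}\|_1\ge\int S_\Theta(f_\Theta-f_{\Theta'})\ge\frac{3\delta}4-\frac\delta4-\frac\delta8>\frac\delta3 .
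$$

So a ball of radius $\delta/(6\Lambda)$ that contains $f_\Theta$ for some good $\Theta$ contains $f_{\Theta'}$ with probability at most $e^{-N/1920}$. Good samples have probability at least $1/2$, and therefore

$$
\mathcal N\big(\delta/(6\Lambda)\big)\ge\tfrac12e^{N/1920}.\tag{4.3}
$$

*Step 5: Comparison with sums of chirps.* Suppose that $m\le N$ and $\mathcal E^{\rm ch}(m)<\eta:=\delta/(12\Lambda)$. Lemma 12 in the appendix and (4.3) give

$$
\frac N{1920}-\log2\le Cmd^2\log\frac{2em\|\psi\|_1}{\eta}\le CmL^3 .
$$

This is impossible if $1\le m\le N/(C_0L^3)$ and $C_0$ is large. As $\eta\ge\delta/(36L)$, we obtain (4.2). ∎

**Theorem 8 (Exact exponent).** *Fix $\sigma,R>0$. Let $d\to\infty$ with $M=\sigma\sqrt d$ and $d^{-1}\log m\to R$. Then, with $E$ as in (1.1),*

$$
\lim\,-\frac1d\log\mathcal E(m)=\lim\,-\frac1d\log\mathcal E^{\rm ch}(m)=E(R).
$$

*Proof.* Let $a=g^{-1}(R)$ and $\ell/d\to a$, so that $N:=N_\ell=e^{dR+o(d)}$. Steps 1–4 prove that

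$$
K_\ell=e^{-dE(R)+o(d)}.\tag{4.4}
$$

*Step 1: The sampling exponent.* Put

$$
H(r,t)=\log r-\tfrac12(r^2-2\sigma rt+\sigma^2-1),\qquad h(t)=\max_{r>0}H(r,t).
$$

The maximum is attained at $r_t$. Hence $D=I-h$ and $h'(t)=\sigma r_t>0$. Define

$$
E_0(R)=\min_{|t|<1}\Big\{D(t)+\tfrac12\big(R-I(t)\big)_+\Big\}.\tag{4.5}
$$

The objective equals $I/2-h+R/2$ for $|t|\le t_R$, and $I-h$ elsewhere.

For $\alpha\in\{1,2\}$, the function $I/\alpha-h$ is strictly decreasing on $(-1,0]$. For $t>0$, put $z=t^2/(1-t^2)$. Since $r_t$ is the positive root of $r^2-\sigma tr-1$, the derivative of $I/\alpha-h$ has the sign of

$$
z(1+z)-\alpha\sigma^2(z+\alpha).\tag{4.6}
$$

On $z>0$ this changes sign once, from negative to positive, at $1+z=e^{2R_\alpha}$.

Consequently (4.5) has a unique minimizer $t^*$, namely the point of $[t_{R_1},t_{R_2}]$ nearest to $t_R$. Direct substitution gives $D(t_{R_1})=0$. Thus $E_0$ is given by the first three branches of (1.1), with the third continued to all $R\ge R_2$.

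*Step 2: The upper bound for $R<R_3$.* Let $\varpi=\min\{s,\sqrt{s/N}\}$. By Stirling's formula, uniformly in $r$ and $t$,

$$
k_M(r\sqrt d,t)\,d\nu(r\sqrt d)=e^{o(d)}e^{dH(r,t)}\frac{dr}r,\qquad
\varpi(t)=e^{o(d)}e^{-(d-3)\left[I(t)+\frac12(R-I(t))_+\right]}.\tag{4.7}
$$

In Definition 3 choose $u=k_M\mathbf 1_{\{s<1/N\}}$, $v=k_M\mathbf 1_{\{s\ge1/N\}}$ and $w=0$. Then

$$
K_\ell\le4\int\sup_t\big[k_M(r,t)\varpi(t)\big]\,d\nu(r)\le e^{-(d-3)E_0(R)+o(d)}\int_0^\infty e^{3H(r,1)}\frac{dr}r .
$$

The last integral is finite. So $K_\ell\le e^{-dE_0(R)+o(d)}$, and this holds for every $R>0$.

*Step 3: The lower bound for $R<R_3$.* The function $g(a)-\log(1+2a)$ vanishes at $0$ and has derivative $\log(1+1/a)-2/(1+2a)>0$. Hence $\log(1+2a)<R$. The assumption $R<R_3$ means that $\log(1+2a)<R_2$. We can therefore choose $t'>0$ with

$$
\log(1+2a)<I(t')<\min\{R,R_2\}.
$$

Then $t'<t^*$. For large $d$ we also have $\varpi=\sqrt{s/N}$ on $[-t',t']$.

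Let $k_M=u+v+w$ be any decomposition as in Definition 3, and denote integration against $d\nu(r)$ by a bar. Then $\bar w$ is a polynomial of degree less than $\ell$, and Cauchy–Schwarz gives

$$
\int|\bar k_M-\bar w|\,\varpi\,dt\le\|u\|_1+\sqrt2\,N^{-1/2}\|v\|_{1,2}.
$$

By Lemma 13 in the appendix, $|\bar w|\varpi$ has at least as much mass inside $[-t',t']$ as outside. Use $|\bar k_M-\bar w|\ge\bar k_M-|\bar w|$ outside this interval and $|\bar k_M-\bar w|\ge|\bar w|-\bar k_M$ inside it. Taking the infimum over decompositions, we get

$$
\sqrt2\,K_\ell\ge\int_{|t|>t'}\bar k_M\varpi\,dt-\int_{|t|\le t'}\bar k_M\varpi\,dt .
$$

By (4.7) and Laplace's method, the first integral is $e^{-dE_0(R)+o(d)}$. The second is exponentially smaller, because the unique minimizer $t^*$ lies outside $[-t',t']$. This proves (4.4) for $R<R_3$.

*Step 4: The range $R\ge R_3$.* Formula (3.1) can be written as

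$$
\mu_j=\frac{(j/2e)^{j/2}}{\Gamma(j/2)}\int_0^1e^{-d\Psi(j/d,u)}\frac{du}{u(1-u)} .
$$

Hence $\mu_j=e^{-d\Phi(j/d)+o(d)}$ and $N_j=e^{dg(j/d)+o(d)}$, uniformly for $j/d$ in compact subsets of $(0,\infty)$. The lower bound in (4.4) follows from $K_\ell\ge\mu_\ell$.

For the upper bound we use (3.2). By Lemma 6, the terms with $j>bd$ sum to at most $2e^{-bd}$ for every large constant $b$. It therefore suffices to show that $\Phi-g/2$ increases on $[a_3,\infty)$, where $a_3=(e^{R_2}-1)/2$.

The function $\Psi(a,\cdot)$ is strictly convex, and its minimizer $u$ satisfies

$$
\sigma^2u(1-u)=a-(1+2a)u,\qquad 2\Phi'(a)=\log\frac{a}{\sigma^2u(1-u)} .
$$

Since $g'(a)=\log\frac{1+a}a$, we have $2\Phi'(a)>g'(a)$ exactly when

$$
u>u_0:=\frac a{(1+a)(1+2a)} .
$$

By convexity this is equivalent to $\partial_u\Psi(a,u_0)<0$, that is, to $\sigma^2(1-u_0)<a(1+2a)$. With $z=4a(1+a)$, this reads $z(1+z)>2\sigma^2(z+2)$. By (4.6), it holds exactly when $a>a_3$. This proves (4.4) for $R\ge R_3$.

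*Step 5: Continuity and conclusion.* The function $E$ is clearly continuous away from $R_3$. At $a=a_3$ we have $u=u_0$ and $\sigma^2(1-u_0)=a(1+2a)$. Put $z=4a(1+a)$ and $t=t_{R_2}$. Then $\sigma tr_t=z/2$ and $r_t^2=1+z/2$, so

$$
2\Phi(a_3)=\sigma^2-\frac z2-\log\Big(1+\frac z2\Big)+R_2+R_3=2D(t_{R_2})+R_3-R_2 .
$$

Thus $E$ is also continuous at $R_3$.

Finally, take $0<R'<R<R''$. Apply (4.1) with $\ell=\lceil g^{-1}(R')d\rceil$ and (4.2) with $\ell=\lceil g^{-1}(R'')d\rceil$. In both cases $L=O(d)$ by (4.4), so the conditions on $m$ hold for large $d$. We obtain

$$
e^{-dE(R'')+o(d)}\le\mathcal E^{\rm ch}(m)\le\mathcal E(m)\le e^{-dE(R')+o(d)} .
$$

Letting $R'$ and $R''$ tend to $R$ completes the proof. ∎

## 5. Consequences: Sampling, Entropy and Bounded Radius

We first compare the optimal mixture with plain Monte-Carlo sampling.

**Corollary 9.** *In the setting of Theorem 8,*

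$$
\sup_P\mathbb E\|f_P-f_{P_m}\|_1\le e^{-dE_0(R)+o(d)}.
$$

*Moreover, $E(R)=E_0(R)$ for $R\le R_3$, and $E(R)>E_0(R)$ for $R>R_3$.*

*Proof.* Let $K_\ell^0\ge K_\ell$ be defined with $\{0\}$ in place of $\mathcal W_\ell$. Lemma 4 holds for this seminorm once the orthogonality condition is dropped. Repeat Steps 1 and 2 of Theorem 7 with $\delta=K_\ell^0$ and $W_x=0$, using (2.3) in place of Lemma 2. The expected error is at most $CLK_\ell^0$ for $m\ge N_\ell$.

Step 2 of Theorem 8 used $w=0$, so its bound applies to $K_\ell^0$. Letting $g(\ell/d)$ approach $R$ from below gives the first claim. The second follows from Steps 1, 4 and 5 of that proof. ∎

The function $E$ is an increasing bijection from $(R_1,\infty)$ onto $(0,\infty)$. Its inverse gives the metric entropy of $\mathcal M$.

**Corollary 10.** *For $M=\sigma\sqrt d$ and fixed $\lambda>0$,*

$$
\log\mathcal N(e^{-\lambda d})=\exp\big(dE^{-1}(\lambda)+o(d)\big).
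$$

*Proof.* If $E(R)>\lambda$, Theorem 8 and Lemma 12 bound the left side above by $e^{dR+o(d)}$. If $E(R)<\lambda$, then (4.3) and (4.4) bound it below by $e^{dR+o(d)}$. ∎

For a fixed radius, Theorem 7 shows how far Maurey's exponent $1/2$ can be improved.

**Corollary 11.** *Fix $M>0$ and $0<\gamma<1$. If $d\to\infty$ and $\log m=d^{\gamma+o(1)}$, then both $\mathcal E(m)$ and $\mathcal E^{\rm ch}(m)$ equal $m^{-1/(2-2\gamma)+o(1)}$.*

*Proof.* Let $\ell=d^{\gamma+o(1)}$, so that $\log N_\ell\sim(1-\gamma)\ell\log d$. Using $1-u\le e^{-u}$ in (3.1) gives $\mu_j\le(M^2/d)^{j/2}$ for $j\ge2$. Since $N_{j+1}/N_j\le1+d/j$, (3.2) yields $K_\ell\le2(M^2/d)^{\ell/2}$ for large $d$. Restricting (3.1) to $u\le\ell/d$ gives $\mu_\ell\ge d^{-\ell/2}e^{-O(\ell)}$.

Hence $\log(1/K_\ell)\sim\frac12\ell\log d$ and $L=O(d)$. Apply Theorem 7 with

$$
\ell=\Big\lceil\frac{(1\pm\eta)\log m}{(1-\gamma)\log d}\Big\rceil
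$$

and let $\eta\to0$. ∎

## Appendix A. Additional Results

We first bound covering numbers in terms of approximation by chirps. No bound on the chirp parameters is needed.

**Lemma 12.** *If $\mathcal E^{\rm ch}(m)<\eta\le1$, then*

$$
\log\mathcal N(2\eta)\le Cmd^2\log\big(2em\|\psi\|_1/\eta\big).
$$

*Proof.* By (2.2), replacing $\sum_je^{q_j}$ by its minimum with $\psi$ does not increase its distance to any $f\in\mathcal M$. This minimum equals

$$
\psi\cdot\min\Big\{1,\sum_{j=1}^m\min\{1,e^{q_j-\log\psi}\}\Big\}.
$$

Each $q_j-\log\psi$ is a polynomial of degree at most two, and these polynomials form a vector space of dimension $p=\binom{d+2}2$. Composition with a nondecreasing function does not increase pseudo-dimension. The class $\{\min\{1,e^q\}:\deg q\le2\}$ thus has pseudo-dimension at most $p$.

By Haussler's theorem [11], a $[0,1]$-valued class of pseudo-dimension at most $p$ has an $\epsilon$-net of size at most $e(p+1)(2e/\epsilon)^p$ in $L^1$ of any probability measure, for $0<\epsilon\le 1$. Apply this to the density $\psi/\|\psi\|_1$ with $\epsilon=\eta/(m\|\psi\|_1)$. Replacing each of the $m$ summands by a net point changes the displayed function by at most $\eta$ in $L^1(\mathbb R^d)$. Counting the choices proves the claim. ∎

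**Lemma 13 (Restricted range).** *Let $\ell/d\to a>0$, and let $t'\in(0,1)$ satisfy $I(t')>\log(1+2a)$. For all large $d$, every real polynomial $w$ of degree less than $\ell$ satisfies*

$$
\int_{|t|>t'}|w|\sqrt s\,dt\le\int_{|t|\le t'}|w|\sqrt s\,dt .
$$

*Proof.* Put $F=w\sqrt s$. In this proof, norms refer to Lebesgue measure on $[-1,1]$. In the orthonormal Gegenbauer basis, multiplication by $t$ is tridiagonal with zero diagonal. Its off-diagonal entries $b_j>0$ satisfy, uniformly in $j\ge1$,

$$
4b_j^2=\frac{4j(j+d-3)}{(2j+d-2)(2j+d-4)}=1-(1+2j/d)^{-2}+o(1).
$$

The hypothesis says that $t'^2>1-(1+2a)^{-2}$. So there are $\eta>0$ and $t''\in(0,t')$ such that, for large $d$, $2b_j\le t''$ for all $j\le\ell+q$, where $q=\lceil\eta d\rceil$. It follows that $\|t^qF\|_2\le(t'')^q\|F\|_2$, and hence

$$
\int_{|t|>t'}|F|\,dt\le2\,(t''/t')^q\,\|F\|_\infty .
$$

On the other hand, $F^4$ is a polynomial of degree at most $n=4\ell+2d$. Markov's inequality for polynomials gives $\|(F^4)'\|_\infty\le n^2\|F\|_\infty^4$. Thus $|F|\ge\|F\|_\infty/2$ on an interval of length $1/(2n^2)$, and $\|F\|_1\ge\|F\|_\infty/(4n^2)$. Since $n=O(d)$, only an exponentially small fraction of $\|F\|_1$ lies outside $[-t',t']$. ∎
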